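\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\yc}{y^{\mathrm{c}}}
\newcommand{\yv}{y^{\mathrm{v}}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Inverse Learning-Based Control from Noisy Outputs:\\
Verifiable Error Bounds and the Optimal Rate along Hyperbolic Trajectories}
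\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for a controller built on a learned inverse model rest on a bound for the learning error.
Output measurement noise corrupts the regressors of that model, and the usual kernel error bounds then no longer tend to zero.
We remove this obstacle for smooth NARX plants without process noise whose linearization along the recorded trajectory is hyperbolic.
The plant may be unstable and operated in closed loop.
Our algorithm alternates kernel ridge regression with convex trajectory denoising and returns a computable finite-sample error bound.
It needs a second output record whose noise is not fed back, obtained from a second sensor or, for Gaussian noise of known variance, from a dither.
It also needs a testable condition on the data, which locally exciting data satisfy when the noise amplitude is below a threshold.
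If the experiments have at least logarithmic length and cover the region of interest, the $L^2$ error after $T$ samples is $O(T^{-\tau/(2\tau+2n)})$ for model order $n$ and integer Sobolev smoothness $\tau>n+2$.
This is the rate of regression with exact regressors, and it cannot be improved.
An exhaustive-search estimator attains the same rate with one sensor and small bounded zero-mean noise of unknown distribution, provided that the controller skips some samples.
Under the same hypotheses, any set-based certificate of practical output regulation that holds with a margin for the true inverse model is recovered from polynomially many noisy samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

A data-driven controller for a nonlinear system can be certified only as far as the underlying learning error can be bounded.
Kernel methods are attractive for this purpose because they come with computable error bounds, both for exact data and for noisy training outputs \cite{ChowGopa17,Teut26,Lahr26}.
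Such bounds have led to closed-loop guarantees for controllers designed from input/output data \cite{Bold26,Liu26,Jang26}.

One particularly direct approach learns the \emph{inverse model}, which returns the input that produces a desired next output.
For nonlinear autoregressive exogenous (NARX) systems, Jang \emph{et al.} \cite{Jang26} combined a kernel interpolant of the inverse model with a rule for selecting references, and obtained a verifiable condition for practical output regulation.
Their theory requires noise-free measurements.
They tested the controller on noisy closed-loop data from an unstable pendulum and left guarantees in that setting open.

The difficulty is that the outputs are \emph{arguments} of the inverse model.
Learning it from noisy outputs is an errors-in-variables problem, and with Gaussian errors such problems generally admit only logarithmic rates \cite{FanTruo93}.
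Moreover, an unstable plant must be measured under feedback, which correlates the inputs with the noise and rules out averaging over identical experiments.

Existing results avoid at least one of these issues.
Bounded noise can be absorbed into the model uncertainty \cite{Liu26}, but the uncertainty then does not vanish as data accumulate.
The nonparametric rates of \cite{Ziem22} concern process noise and exactly measured states.
The closed-loop method of \cite{Mero26} bounds a prediction loss for nonlinear plants and is consistent for linear ones.
For unstable linear plants, noncausal models and instrumental variables give finite-sample bounds \cite{AlTa26}.
Hyperbolicity has long been used to denoise autonomous time series \cite{Hamm90,LallNobe06}, and joint denoising and model fitting is an established computational technique \cite{KostYork88,Hoka22}.
We know of no earlier result that reaches the ordinary nonparametric regression rate from noisy closed-loop outputs of an unstable nonlinear plant.

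In this paper, we obtain such a result for smooth plants without process noise, when the linearization along the recorded trajectory is hyperbolic.
For a linear plant, hyperbolicity means that no pole lies on the unit circle.
Neither stability nor minimum phase is required.
\begin{enumerate}
\item Given a second output record whose noise is not fed back, we prove an error bound of the familiar Gaussian process form (Theorem~\ref{thm:bound}).
Its hypothesis can be tested on locally exciting data and holds when the noise amplitude is below a threshold (Proposition~\ref{prop:test}).
\item If the data also cover the region of interest and the experiments have logarithmic length, the bound tends to zero and the $L^2$ error attains the rate of regression with exact regressors (Theorem~\ref{thm:rate}).
Neither this rate nor the order of the experiment length can be improved in general (Propositions~\ref{prop:minimax} and~\ref{prop:short}).
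\item The same rate is attainable, at exponential computational cost, with one sensor and small bounded zero-mean noise of unknown distribution, if the controller skips some samples (Theorem~\ref{thm:one}).
\item Under these hypotheses, noise in the data affects the number of samples needed to certify regulation, but not which set-based certificates with a positive margin can be obtained (Theorem~\ref{thm:control}).
\end{enumerate}

The underlying observation is that the inputs are known exactly.
Along a hyperbolic trajectory, past inputs determine the stable modes and future inputs determine the unstable ones, so a better model gives a better estimate of the outputs.
In turn, a first-order correction moves the measurement noise from the regressors to the training outputs, so a better estimate of the outputs gives a better model.
We show that this loop is a contraction down to the statistical error.
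Linearizing the effect of regressor noise is familiar from \cite{McHu11}.
We also borrow data fission \cite{Lein25} to create the second record, and noise injection from adaptive data analysis \cite{Dwor15,RussZou16} to reuse it.

Section~\ref{sec:prob} describes the plant and the data.
Section~\ref{sec:id} develops the algorithm and its error bound, and Section~\ref{sec:rate} treats convergence rates.
Section~\ref{sec:control} applies the results to output regulation, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:}
The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$, and $\|\cdot\|$ is the operator norm.
Semicolons stack vectors, and $v_{[a,b]}:=[v(a);\cdots;v(b)]$.
The Sobolev space of order $\tau$ is $H^\tau$.
The letter $C$ denotes a positive constant that may change between lines and never depends on the number or length of the experiments.

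\section{Problem Formulation}\label{sec:prob}

We study the single-input single-output NARX system
\begin{equation}\label{eq:sys}
y(t+1)=f(\zeta(t),u(t)),\qquad \zeta(t):=[y_{[t-n+1,t]};u_{[t-n+1,t-1]}]\in\bbR^{2n-1},
\end{equation}
with known order $n$ and unknown $f$.
As in \cite{Jang26}, the control objective is to achieve $|y(t)|\le\delta$ from some time on by applying an estimate of the inverse model to a suitable reference.

\begin{asm}\label{asm:plant}
For each $\zeta$, the map $f(\zeta,\cdot)$ is a bijection of $\bbR$ with inverse $c([\,\cdot\,;\zeta])$.
The inverse model $c$ lies in the reproducing kernel Hilbert space $\calH$ of a continuous kernel $k$ on $\bbR^{2n}$, and $\|c\|_\calH\le\Gamma$.
The functions $f$, $c$, and $\nabla c$ are Lipschitz with constants $L_f$, $L_c$, and $L_2$.
These four constants are known.
\end{asm}

Assumption~\ref{asm:plant} is in force throughout.
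Compared with \cite{Jang26}, it adds surjectivity and the constant $L_2$.

The data come from $N\ge1$ experiments.
Each has outputs $y(-n+1),\ldots,y(\ell)$ and transitions $t=0,\ldots,\ell-1$, where $\ell>n$.
The initial outputs are unknown.
The inputs are recorded exactly and may be generated by feedback.
We suppress the index of the experiment, so sums over $t$ run over all $T:=N\ell$ transitions.

A \emph{record} is a vector $z$ with one entry for each output sample of each experiment, and $y$ denotes the true record.
The \emph{window} and the \emph{regressor} of $z$ at transition $t$ are
\[
\bfz_t:=z_{[t-n+1,t+1]},\qquad \xi_t(z):=[z(t+1);z_{[t-n+1,t]};u_{[t-n+1,t-1]}].
\]
Thus $u(t)=c(\xi_t(y))$ and $|\xi_t(z)-\xi_t(y)|=|\bfz_t-\bfy_t|$.
The row $\nabla_yc$ collects the derivatives of $c$ with respect to the $n+1$ outputs, in the order of the window.

\begin{asm}\label{asm:noise}
Two noisy records are available: a control record $\yc$ and a validation record $\yv=y+v$.
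The noise $v$ is independent of $(y,u,\yc)$, and $\bbE e^{x^\top v}\le e^{\sigma^2|x|^2/2}$ for all $x$, with a known $\sigma>0$.
\end{asm}

\begin{rem}\label{rem:fission}
A second sensor with independent sub-Gaussian noise satisfies Assumption~\ref{asm:noise} if it is not used for feedback.
One sensor suffices when its reading $\tilde y$ has i.i.d.\ Gaussian noise of known variance, which is the noise model simulated in \cite{Jang26}.
Draw an independent dither $\chi$ with the same distribution as the noise, give only $\yc:=\tilde y+\chi$ to the controller, and store $\yv:=\tilde y-\chi$.
The two resulting noises are jointly Gaussian and uncorrelated, hence independent \cite{Lein25}.
For an error-driven controller such as a PI controller, this amounts to perturbing the set-point.
The controller itself need not be known.
\end{rem}

Our task is to compute an estimate $\hat c$ together with a bound on $|c-\hat c|$ that tends to zero as $T$ grows at a fixed noise level.

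\section{Inverse Model Identification and Error Bounds}\label{sec:id}

\subsection{A verifiable condition on the data}

With the inputs held fixed, the linearization of \eqref{eq:sys} along the true record is $\nabla_yc(\xi_t(y))\bfz_t=0$.
We use the following finite-horizon notion of hyperbolicity.

\begin{defn}\label{def:hyp}
Rows $J_t\in\bbR^{1\times(n+1)}$ are \emph{$\kappa_0$-hyperbolic} if
\begin{equation}\label{eq:hyp}
\sum_t|\bfz_t|^2\le\kappa_0^2\sum_t(J_t\bfz_t)^2
\end{equation}
for every record $z$ whose first $n$ and last $n$ entries vanish in each experiment.
The trajectory is $\kappa_0$-hyperbolic if the rows $\nabla_yc(\xi_t(y))$ are.
\end{defn}

For given rows, \eqref{eq:hyp} is an eigenvalue test on a banded matrix.

\begin{rem}\label{rem:hyp}
Let $J$ be a constant row and $J(x)$ the polynomial with these coefficients.
By Parseval's identity, \eqref{eq:hyp} holds with $\kappa_0=\sqrt{n+1}/\min_{|x|=1}|J(x)|$, the minimum being over the complex unit circle.
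As a nonlinear example, take the pendulum of \cite{Jang26} with its input index shifted by one step.
Its rows are a fixed multiple of $[\,1-a_1-a_2\cos y,\ -(2-a_1),\ 1\,]$, where $a_1,a_2>0$ and $a_1+a_2<1$.
If $|y|\le\vartheta<\pi/2$, the modulus of the middle entry exceeds the sum of the other two by at least $a_2\cos\vartheta$.
By the triangle inequality, all trajectories in this range are hyperbolic with a common constant.
\end{rem}

For $\rho>0$, define the box $\calY:=\{z\mid|z-\yc|_\infty\le\rho\}$.

\begin{cond}\label{cond}
For constants $\rho,\theta,\kappa_0>0$ with $\kappa_0\theta<1$, and rows $J_t$ computed from $(u,\yc)$:
\begin{enumerate}
\item[(i)] $y\in\calY$;
\item[(ii)] $|\nabla_yc(\xi_t(z))-J_t|\le\theta$ for all $t$ and all $z\in\calY$;
\item[(iii)] the rows $J_t$ are $\kappa_0$-hyperbolic.
\end{enumerate}
\end{cond}

Item (i) follows from the noise model.
It is certain if the noise in $\yc$ is bounded by $\rho$.
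For Gaussian noise of variance $\sigma^2$, it has probability at least $1-\beta$ when $\rho=\sigma\sqrt{2\log(2N(\ell+n)/\beta)}$.
Item (iii) is the eigenvalue test above.

Item (ii) can be established from the data by finite differences.
Write $\tilde\xi_t:=\xi_t(\yc)$.
We call the data \emph{$(r,\alpha)$-exciting} if each $t$ has neighbors $t_1,\ldots,t_{2n}$ with $|\tilde\xi_{t_i}-\tilde\xi_t|\le r$, such that the matrix $X_t$ with rows $(\tilde\xi_{t_i}-\tilde\xi_t)^\top$ has smallest singular value at least $\alpha r$.

\begin{prop}\label{prop:test}
Suppose that $y\in\calY$ and that the data are $(r,\alpha)$-exciting.
Let $J_t$ consist of the output components of $X_t^{-1}[u(t_1)-u(t);\cdots;u(t_{2n})-u(t)]$.
Then item (ii) holds with
\begin{equation}\label{eq:theta}
\theta=\frac{\sqrt{2n}}{\alpha}\left(\frac{2L_c\bar\rho}{r}+\frac{L_2r}{2}\right)+L_2\bar\rho,\qquad\bar\rho:=\rho\sqrt{n+1}.
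\end{equation}
If, in addition, the trajectory is $\kappa_*$-hyperbolic and $\kappa_*\theta\le1/3$, then Condition~\ref{cond} holds with $\kappa_0=3\kappa_*/2$.
\end{prop}

\begin{proof}
We have $|u(t)-c(\tilde\xi_t)|\le L_c\bar\rho$ for every $t$.
Taylor's theorem therefore gives
\[
|u(t_i)-u(t)-\nabla c(\tilde\xi_t)(\tilde\xi_{t_i}-\tilde\xi_t)|\le2L_c\bar\rho+L_2r^2/2 .
\]
Since $\|X_t^{-1}\|\le1/(\alpha r)$, the first term of \eqref{eq:theta} bounds $|J_t-\nabla_yc(\tilde\xi_t)|$.
The second term bounds the change of the gradient from $\tilde\xi_t$ to $\xi_t(z)$.

For $z$ as in Definition~\ref{def:hyp}, put $a:=(\sum_t|\bfz_t|^2)^{1/2}$.
Hyperbolicity of the trajectory and item (ii) give $a\le\kappa_*(\sum_t(J_t\bfz_t)^2)^{1/2}+\kappa_*\theta a$.
This proves (iii) with $\kappa_0=3\kappa_*/2$, and then $\kappa_0\theta\le1/2$.
\end{proof}

The requirement $\kappa_*\theta\le1/3$ is met when $r$ and $\rho/r$ are small enough.
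These thresholds do not depend on $T$ or on the desired accuracy.

\subsection{Learning the inverse model}

The outputs near the ends of an experiment are poorly determined by the inputs, so we give them small weights.
For $m\in\mathbb N$ and $\mu>0$, define
\begin{equation}\label{eq:weights}
w_t:=e^{-\mu\max\{0,\;m-t,\;m-(\ell-1-t)\}},\qquad
\|z\|_w^2:=\sum_tw_t^2|\bfz_t|^2,\qquad (Az)_t:=w_tJ_t\bfz_t .
\end{equation}

\begin{lem}\label{lem:weights}
Let the rows $J_t$ be $\kappa_0$-hyperbolic with $|J_t|\le\bar J$.
Given $\kappa>\kappa_0$, choose $\mu$ by $(e^{\mu n}-1)(1+\kappa_0\bar J)=1-\kappa_0/\kappa$.
Then every record $x$ satisfies
\[
\|x\|_w\le\kappa|Ax|+4n(1+\kappa\bar J)\sqrt N\,e^{-\mu m}|x|_\infty .
\]
\end{lem}

\begin{proof}
Put $\epsilon:=e^{\mu n}-1<1$.
Obtain $x^0$ from $x$ by setting the first $n$ and last $n$ entries of each experiment to zero.
This changes at most $2n$ windows per experiment, each of weight at most $2e^{-\mu m}$.
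Hence
\begin{equation}\label{eq:ends}
\|x-x^0\|_w\le4n\sqrt Ne^{-\mu m}|x|_\infty,\qquad|A(x-x^0)|\le\bar J\|x-x^0\|_w .
\end{equation}
Let $z(s):=w_sx^0(s)$ for $1\le s\le\ell-n$, and $z(s):=0$ otherwise.
Because $\log w_t$ is $\mu$-Lipschitz in $t$, we have $|\bfz_t-w_t\bfx^0_t|\le\epsilon w_t|\bfx^0_t|$.
Applying \eqref{eq:hyp} to $z$ yields
\[
(1-\epsilon)\|x^0\|_w\le\kappa_0\bigl(|Ax^0|+\epsilon\bar J\|x^0\|_w\bigr),
\]
that is, $\|x^0\|_w\le\kappa|Ax^0|$.
Combining this with \eqref{eq:ends} proves the claim.
\end{proof}

Under Condition~\ref{cond}, fix $\kappa\in(\kappa_0,1/\theta)$, take $\mu$ from Lemma~\ref{lem:weights} with $\bar J=L_c+\theta$, and set
\[
q:=\kappa\theta<1,\qquad b:=8n(1+\kappa\bar J)\rho\sqrt Ne^{-\mu m}.
\]
The lemma then gives
\begin{equation}\label{eq:stab}
\|z-y\|_w\le\kappa|A(z-y)|+b\qquad\forall z\in\calY .
\end{equation}

Next, we fix notation for weighted kernel ridge regression with parameter $\lambda>0$.
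A record $z$ defines the operator $S:\calH\to\bbR^T$ by $(Sh)_t:=w_th(\xi_t(z))$.
The matrix $G:=SS^*$ has entries $w_tw_{t'}k(\xi_t(z),\xi_{t'}(z))$, and we set $\Pi:=G(G+\lambda I)^{-1}$, so that $0\preceq\Pi\preceq I$.
The \emph{ridge estimate} for training outputs $l\in\bbR^T$ is $S^*(G+\lambda I)^{-1}l$, and its image under $S$ is $\Pi l$.
With $k_\xi:=k(\cdot,\xi)$, we also define
\[
\|h\|_S^2:=\|h\|_\calH^2+|Sh|^2/\lambda,\qquad
P(\xi)^2:=k(\xi,\xi)-(Sk_\xi)^\top(G+\lambda I)^{-1}Sk_\xi .
\]
The latter is the usual Gaussian process posterior variance.

Algorithm~\ref{alg} uses the weighted inputs $\bfu:=(w_tu(t))_t$ and the noise levels
\begin{equation}\label{eq:sigmaj}
\sigma_j^2:=\frac{8\sigma^2\|A\|^2}{(1-q)q^{K-j}},\qquad j=1,\ldots,K.
\end{equation}
Each iteration solves one ridge regression and one convex quadratic program.

\begin{algorithm}[t]
\caption{Inverse learning from noisy outputs}\label{alg}
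\begin{algorithmic}[1]
\Require $u$, $\yc$, $\yv$, the quantities in Condition~\ref{cond}, $\kappa$, $m$, $\lambda$, and $K$
\State $z^0\gets\yc$
\For{$j=1,\ldots,K$}
\State Form $S_j$ and $\Pi_j$ from the record $z^{j-1}$
\State $\bfu_j\gets\bfu-A(\yv-z^{j-1})$ \Comment{correct the training outputs}
\State Draw a fresh $g_j\sim\mathcal N(0,I_T)$ and set $F_j\gets\Pi_j\bfu_j+\sigma_j\Pi_j^{1/2}g_j$ \Comment{fit}
\State $z^j\gets$ the least-norm minimizer of $|\bfu-F_j-A(z-z^{j-1})|$ over $z\in\calY$ \Comment{denoise}
\EndFor
\State \Return the ridge estimate $\hat c$ formed from $S_K$ and $\bfu_K$
\end{algorithmic}
\end{algorithm}

\subsection{Error bounds}

We first record a standard deterministic property of ridge regression.

\begin{lem}\label{lem:ridge}
The ridge estimate $\hat c$ for training outputs $Sc+x$ satisfies $\|\hat c-c\|_S\le\Gamma+|\Pi^{1/2}x|/\sqrt\lambda$.
Moreover, $P(\xi)=\sup\{h(\xi)\mid\|h\|_S\le1\}$ and $|(I-\Pi)Sc|\le\sqrt\lambda\,\Gamma/2$.
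\end{lem}

\begin{proof}
Let $V:=I+S^*S/\lambda$, so that $\|h\|_S=\|V^{1/2}h\|_\calH$.
The first claim follows from $\hat c-c=V^{-1}(S^*x/\lambda-c)$, together with $V\succeq I$ and $SV^{-1}S^*=\lambda\Pi$.
The supremum equals $\langle k_\xi,V^{-1}k_\xi\rangle_\calH^{1/2}$, which is $P(\xi)$ because $V^{-1}=I-S^*(G+\lambda I)^{-1}S$.
Finally, $\|(I-\Pi)S\|\le\sup_{a\ge0}\lambda\sqrt a/(a+\lambda)=\sqrt\lambda/2$.
\end{proof}

For $j\ge2$, the regressors depend on $v$ through the earlier iterations, so a fixed-design noise bound does not apply.
The injected vectors $g_j$ limit this dependence.
For $\beta\in(0,1)$, define
\[
d:=\max_{j\le K}\tr\Pi_j,\qquad\Lambda:=\sqrt{d/2+2\log(1/\beta)} .
\]

\begin{lem}\label{lem:reuse}
Under Assumption~\ref{asm:noise}, with probability at least $1-\beta$, we have $|\Pi_j^{1/2}Av|\le\sigma_j\Lambda$ for all $j\le K$.
\end{lem}

\begin{proof}
Condition on $(y,u,\yc)$, which does not change the law of $v$.
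Put $B_j:=\Pi_j^{1/2}A/\sigma_j$ and $Y_j:=g_j-B_jv$.
Then
\[
F_j=\Pi_j\bigl(\bfu-A(y-z^{j-1})\bigr)+\sigma_j\Pi_j^{1/2}Y_j .
\]
By induction, $z^j$, $\Pi_{j+1}$, and $B_{j+1}$ are functions of $Y_1,\ldots,Y_j$ alone.

Let $\mathbb P$ be the law of $(v,Y_1,\ldots,Y_K)$.
Let $\mathbb Q$ be the law under which $v$ has the same distribution and the $Y_j$ are i.i.d.\ standard Gaussian vectors independent of $v$.
With $Z:=\sum_j|B_jv|^2$ and $U:=\sum_jg_j^\top B_jv$, we have
\begin{equation}\label{eq:change}
\frac{d\mathbb Q}{d\mathbb P}=e^{U-Z/2},\qquad\bbE_{\mathbb P}\,e^{-U-Z/2}=1 .
\end{equation}
The second identity follows by integrating out $g_K,\ldots,g_1$ in turn.

Under $\mathbb Q$, condition on the $Y_j$.
This fixes $d$ and $M:=\sum_jB_j^\top B_j$.
By \eqref{eq:sigmaj}, $4\sigma^2\|M\|\le1/2$ and $4\sigma^2\tr M\le d/2$.
For an auxiliary standard Gaussian vector $g$,
\[
\bbE e^{2v^\top Mv}=\bbE e^{2g^\top M^{1/2}v}\le\bbE e^{2\sigma^2g^\top Mg}=\det(I-4\sigma^2M)^{-1/2}\le e^{d/2},
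\]
where we used $-\log(1-a)\le2a$ on $[0,1/2]$.
Since $Z=v^\top Mv$, it follows that
\[
\bbE_{\mathbb P}\,e^{U+3Z/2-d/2}=\bbE_{\mathbb Q}\,e^{2Z-d/2}\le1 .
\]
The Cauchy--Schwarz inequality, applied to this and the second identity in \eqref{eq:change}, gives $\bbE_{\mathbb P}\,e^{Z/2-d/4}\le1$.
By Markov's inequality, $Z\le\Lambda^2$ with probability at least $1-\beta$.
\end{proof}

We can now state the error bound.
It involves the numbers
\begin{equation}\label{eq:rec}
e_0:=\rho\sqrt{(n+1)T},\qquad
e_j:=qe_{j-1}+b+\kappa\Bigl(\tfrac12\sqrt\lambda\,\Gamma+\sigma_j\Lambda+\sigma_j|\Pi_j^{1/2}g_j|\Bigr),
\end{equation}
all of which are known once the algorithm has run.

\begin{thm}\label{thm:bound}
Under Assumptions~\ref{asm:plant} and~\ref{asm:noise}, there is an event of probability at least $1-\beta$ on which Condition~\ref{cond} implies $\|z^j-y\|_w\le e_j$ for all $j\le K$, and
\begin{equation}\label{eq:eta}
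|c(\xi)-\hat c(\xi)|\le\eta(\xi):=\left(\Gamma+\frac{\theta e_{K-1}+\sigma_K\Lambda}{\sqrt\lambda}\right)P(\xi)\qquad\forall\xi\in\bbR^{2n},
\end{equation}
where $P$ is formed from $S_K$.
\end{thm}

\begin{proof}
Work on the event of Lemma~\ref{lem:reuse}.
Item (i) gives $\|z^0-y\|_w\le e_0$.
Suppose that $\|z^{j-1}-y\|_w\le e_{j-1}$, and define the linearization error
\[
\bfr_j:=\bfu-S_jc-A(y-z^{j-1}).
\]
Since $u(t)=c(\xi_t(y))$ and $\calY$ is convex, item (ii) and the mean value theorem give $|\bfr_j|\le\theta e_{j-1}$.
The corrected training outputs are
\begin{equation}\label{eq:labels}
\bfu_j=S_jc+\bfr_j-Av .
\end{equation}
The point $Az^j$ is the Euclidean projection of $\bfu-F_j+Az^{j-1}$ onto the compact convex set $A\calY$, which contains $Ay$.
Projections are nonexpansive, so
\begin{align*}
|A(z^j-y)|&\le|\bfu-F_j-A(y-z^{j-1})|\\
&=\bigl|(I-\Pi_j)(S_jc+\bfr_j)+\Pi_jAv-\sigma_j\Pi_j^{1/2}g_j\bigr|\\
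&\le\tfrac12\sqrt\lambda\,\Gamma+\theta e_{j-1}+\sigma_j\Lambda+\sigma_j|\Pi_j^{1/2}g_j| ,
\end{align*}
by Lemmas~\ref{lem:ridge} and~\ref{lem:reuse}.
Now \eqref{eq:stab} gives $\|z^j-y\|_w\le e_j$, which completes the induction.

Applying Lemma~\ref{lem:ridge} to \eqref{eq:labels} with $j=K$ gives
\begin{equation}\label{eq:Snorm}
\|\hat c-c\|_{S_K}\le\Gamma+(\theta e_{K-1}+\sigma_K\Lambda)/\sqrt\lambda ,
\end{equation}
and \eqref{eq:eta} follows from the description of $P$ in the same lemma.
\end{proof}

\section{Convergence Rates}\label{sec:rate}

\subsection{Rate of the proposed algorithm}

In this section, $\tau>n+2$ is an integer and
\begin{equation}\label{eq:kernel}
k(\xi,\xi')=\xi^\top\xi'+\sum_{\omega\in\mathbb Z^{2n}}(1+|\omega|^2)^{-\tau}\cos\bigl(\omega^\top(\xi-\xi')\bigr).
\end{equation}
An element $h\in\calH$ is the sum of a linear function and a $2\pi$-periodic function of class $H^\tau$.
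Its first and second derivatives are bounded by $C\|h\|_\calH$.
On a cube of side less than $2\pi$, every $H^\tau$ function is the restriction of an element of $\calH$, so periodicity imposes no local restriction.

Fix a closed cube $\Omega\subset\bbR^{2n}$ and set
\[
R:=\lceil T^{1/(2\tau+2n)}\rceil,\qquad\lambda:=R^{2n}.
\]
Partition $\Omega$ into $R^{2n}$ equal subcubes.
For $p>0$, a set of transitions \emph{$p$-covers} $\Omega$ if each subcube contains $\xi_t(y)$ for at least $pT/R^{2n}$ of its elements.

We use the following case of the sampling inequalities in \cite{Arca07}.
For all sufficiently large $R$, every set $\mathcal X$ with one point in each subcube, and every $h\in H^\tau(\Omega)$,
\begin{equation}\label{eq:sampling}
R^n\|h\|_{L^2(\Omega)}+\sup_\Omega|h|\le C\Bigl(R^{n-\tau}\|h\|_{H^\tau(\Omega)}+\Bigl(\sum_{\xi\in\mathcal X}h(\xi)^2\Bigr)^{1/2}\Bigr).
\end{equation}

\begin{lem}\label{lem:cover}
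Let $w_t\in[0,1]$ be any weights such that $\{t\mid w_t=1\}$ $p$-covers $\Omega$.
Let $S$ be formed from a record $z$ with $\|z-y\|_w\le C_1\sqrt\lambda$.
Then, with $C$ depending only on $n,\tau,\Omega,p$, and $C_1$,
\[
R^n\|h\|_{L^2(\Omega)}+\sup_\Omega|h|\le CR^{n-\tau}\|h\|_S\qquad\forall h\in\calH .
\]
\end{lem}

\begin{proof}
Let $\|h\|_S\le1$.
Then $\|h\|_{H^\tau(\Omega)}\le C$, which settles the case of bounded $R$.
Also, $h$ is $C$-Lipschitz, so
\[
\sum_tw_t^2h(\xi_t(y))^2\le2|Sh|^2+C\|z-y\|_w^2\le C\lambda .
\]
In each subcube, select a true regressor of unit weight at which $|h|$ is smallest.
The selected set satisfies $\sum_{\xi\in\mathcal X}h(\xi)^2\le C\lambda R^{2n}/(pT)\le CR^{2n-2\tau}$.
Substituting this into \eqref{eq:sampling} proves the claim.
\end{proof}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{asm:plant} and~\ref{asm:noise} hold with the kernel \eqref{eq:kernel}.
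Fix $\theta,\kappa_0,\kappa,p$, and $\beta$, and let $\rho\le\sqrt T$.
Run Algorithm~\ref{alg} with
\[
\lambda=R^{2n},\qquad m=\lceil\mu^{-1}\log T\rceil,\qquad K=1+\lceil\log T/\log(1/q)\rceil .
\]
On an event of probability at least $1-2\beta$, if Condition~\ref{cond} holds and the transitions with $m\le t\le\ell-1-m$ $p$-cover $\Omega$, then
\begin{equation}\label{eq:rates}
\|\hat c-c\|_{L^2(\Omega)}+\frac{\|z^{K-1}-y\|_w}{\sqrt T}\le CT^{-\frac{\tau}{2\tau+2n}},\qquad
\sup_\Omega|\hat c-c|\le\sup_\Omega\eta\le CT^{-\frac{\tau-n}{2\tau+2n}} .
\end{equation}
\end{thm}

\begin{proof}
We first bound $d$.
The linear term of \eqref{eq:kernel} and the terms with $|\omega|_\infty\le R$ contribute to $G$ a matrix of rank at most $CR^{2n}$.
The other terms contribute a positive semidefinite matrix of trace at most $CTR^{2n-2\tau}$.
By Weyl's inequality, for any regressors,
\[
\tr\Pi_j\le CR^{2n}+CTR^{2n-2\tau}/\lambda\le C\lambda .
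\]
Hence $\Lambda\le C\sqrt\lambda$.
Since $g_j$ is independent of $\Pi_j$, Gaussian concentration shows that, with probability at least $1-\beta$,
\[
|\Pi_j^{1/2}g_j|\le\sqrt{\tr\Pi_j}+\sqrt{2\log(K/\beta)}\le C\sqrt\lambda\qquad\forall j\le K .
\]
Intersect this event with that of Theorem~\ref{thm:bound}.

The choices of $m$ and $K$ give $b\le C$ and $q^{K-1}e_0\le C$.
Because $\|A\|\le\bar J\sqrt{n+1}$, we have $\sigma_j\le Cq^{-(K-j)/2}$.
Unrolling \eqref{eq:rec} yields
\[
e_{K-1}\le C+C\sqrt\lambda\sum_{j=1}^{K-1}q^{(K-j)/2-1}\le C\sqrt\lambda .
\]
This proves the bound on $z^{K-1}-y$, since $\lambda/T\le CR^{-2\tau}$.
It also bounds the right-hand side of \eqref{eq:Snorm} by $C$.
Lemma~\ref{lem:cover} with $h=\hat c-c$ now gives the $L^2$ bound.
Lemmas~\ref{lem:ridge} and~\ref{lem:cover} give $\sup_\Omega P\le CR^{n-\tau}$, which bounds $\eta$.
\end{proof}

\begin{rem}\label{rem:regimes}
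Condition~\ref{cond} persists as $T\to\infty$ at a fixed noise level in two situations.
The first is that of Proposition~\ref{prop:test}: the noise in $\yc$ is bounded by a small enough $\rho$, and the gradient of $c$ may vary widely along the trajectory.
In the second, $\nabla_yc$ is everywhere within $\theta$ of a known constant $\kappa_0$-hyperbolic row, with $\kappa_0\theta<1$.
Item (ii) then holds for every $\rho$, so Gaussian noise of any variance is allowed.
For Gaussian noise and a general plant, $\rho$ grows like $\sigma\sqrt{\log T}$, and Proposition~\ref{prop:test} applies only while $\sigma^2\log T$ is small.
\end{rem}

\begin{rem}\label{rem:cover}
Suppose that $\ell\ge4m$ and that, for some fixed lag, the conditional density of $\xi_t(y)$ given the history up to that many steps earlier is bounded below on $\Omega$.
Along a subsequence of suitably spaced transitions, the count in each subcube then dominates a binomial variable with mean of order $T/R^{2n}$.
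By Chernoff's inequality and a union bound, the covering hypothesis holds for some $p>0$ with probability tending to one.
\end{rem}

\subsection{One sensor with an unknown noise distribution}

We now drop Assumption~\ref{asm:noise}.
There is one record $\tilde y=y+v$.
The entries of $v$ are independent, have zero mean, and satisfy $|v(s)|\le\sigma$ for a known $\sigma$.
They are also independent of the initial conditions and of any randomization in the controller.

Fix a set $\calV$ of transitions with disjoint windows, and \emph{withhold} the measurements in these windows from the controller.
We require that the $n$ samples immediately before each such window exist and are not withheld.
Given $\kappa_*>0$, take $\mu$ from Lemma~\ref{lem:weights} with $(\kappa_0,\kappa,\bar J)=(\kappa_*,2\kappa_*,L_c)$ and put $m=\lceil\mu^{-1}\log T\rceil$.
We also require $m\le t\le\ell-1-m$ for all $t\in\calV$.

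The estimator below selects from a finite net, a classical device in minimax estimation \cite{YangBarr99}.
It needs no estimate of the gradient, but the net is exponentially large.

\begin{thm}\label{thm:one}
In this setting, let Assumption~\ref{asm:plant} hold with the kernel \eqref{eq:kernel}, and fix $\bar y,p$, and $\beta$.
There are $\sigma_*>0$, depending only on $n,\kappa_*,L_f$, and $L_2$, and an estimator $\hat c$ with the following property for $\sigma\le\sigma_*$ and all large $T$.
On an event of probability at least $1-\beta$, if the inputs and outputs are bounded by $\bar y$, the trajectory is $\kappa_*$-hyperbolic, and $\calV$ $p$-covers $\Omega$, then
\[
\|\hat c-c\|_{L^2(\Omega)}\le CT^{-\frac{\tau}{2\tau+2n}},\qquad\sup_\Omega|\hat c-c|\le CT^{-\frac{\tau-n}{2\tau+2n}} .
\]
\end{thm}

\begin{proof}
Put $\epsilon:=R^{-\tau}$, and let $|\cdot|_\calV$ be the Euclidean norm over the withheld samples.
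By \cite{BirmSolo67}, a bounded subset of $H^\tau([-\bar y,\bar y]^{2n})$ has an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-2n/\tau})=e^{C\lambda}$ elements.
Take such a net $\{c_i\}$ for the ball $\|h\|_\calH\le\Gamma$.
For each $i$, choose if possible, without using the withheld measurements, a record $z^i$ such that
\[
|z^i|_\infty\le\bar y,\qquad|z^i(s)-\tilde y(s)|\le\sigma\ \text{ for all $s$ not withheld},\qquad|c_i(\xi_t(z^i))-u(t)|\le\epsilon\ \ \forall t .
\]
Let $\hat z$ minimize $|z^i-\tilde y|_\calV$ among these records.
Let $\hat c$ be the ridge estimate with unit weights from the pairs $(\xi_t(\hat z),u(t))$, $t\in\calV$.
If there is no candidate, set $\hat c=0$.

\emph{One candidate is close to $y$.}
For a net element within $\epsilon$ of $c$, the record $y$ is feasible, so a candidate $z^*$ was chosen.
It satisfies $|c(\xi_t(z^*))-u(t)|\le2\epsilon$ for all $t$.
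Let $x:=z^*-y$.
Then $|x(s)|\le2\sigma$ at samples that are not withheld, and Assumption~\ref{asm:plant} gives
\[
|x(t+1)|\le L_f\bigl(|x_{[t-n+1,t]}|+2\epsilon\bigr).
\]
Applying this $n+1$ times across each withheld window shows that $|\bfx_t|\le C_0(\sigma+\epsilon)$ for all $t$, where $C_0$ depends only on $n$ and $L_f$.

Choose $\sigma_*$ with $2L_2C_0\sigma_*\le1/(4\kappa_*)$, and let $T$ be so large that $\epsilon\le\sigma_*$.
Taylor's theorem gives $|\nabla_yc(\xi_t(y))\bfx_t|\le2\epsilon+|\bfx_t|/(4\kappa_*)$.
Lemma~\ref{lem:weights}, applied to the true rows, then yields
\[
\|x\|_w\le4\kappa_*\epsilon\sqrt T+\tfrac12\|x\|_w+C .
\]
Since $\epsilon^2T\le\lambda$ and $w_t=1$ on $\calV$, we obtain $|z^*-y|_\calV\le C\sqrt\lambda$.

\emph{The selected candidate is close to $y$.}
The withheld noise is independent of $y$ and of all candidates.
By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, its inner product with $z^i-z^*$ over the withheld samples is at most $C\sqrt\lambda\,|z^i-z^*|_\calV$ for all $i$.
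Expanding $|\hat z-\tilde y|_\calV^2\le|z^*-\tilde y|_\calV^2$ then gives
\[
|\hat z-y|_\calV^2-|z^*-y|_\calV^2\le C\sqrt\lambda\,\bigl(|\hat z-y|_\calV+|z^*-y|_\calV\bigr),
\]
so $|\hat z-y|_\calV\le C\sqrt\lambda$.

\emph{The regression step.}
The errors $u(t)-c(\xi_t(\hat z))$, $t\in\calV$, have Euclidean norm at most $L_c|\hat z-y|_\calV$.
Lemma~\ref{lem:ridge} therefore gives $\|\hat c-c\|_S\le C$.
Both bounds follow from Lemma~\ref{lem:cover}, with the indicator of $\calV$ as the weights.
\end{proof}

\subsection{Lower bounds}

To see that the $L^2$ rate is optimal, let $c_0$ be the inverse model of $y(t+1)=\frac14y(t-n+1)+u(t)$.
Let $\mathcal C$ be the set of functions $c_0+h$ with $h$ periodic and $\|h\|_\calH\le a$, for a small fixed $a>0$.

Theorem~\ref{thm:rate} applies to this class at every Gaussian noise level.
Indeed, the class satisfies Assumption~\ref{asm:plant} and falls under the second situation of Remark~\ref{rem:regimes}.
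Remark~\ref{rem:cover} applies with zero initial conditions and i.i.d.\ inputs that are uniform on a large interval.
This is because, given the earlier history, the last $2n$ inputs determine $\xi_t(y)$ through a small Lipschitz perturbation of an invertible affine map, and the image of their range contains $\Omega$.

\begin{prop}\label{prop:minimax}
Suppose that both records have independent Gaussian noise of a fixed positive variance and that the initial conditions are zero.
For every causal rule generating the inputs and every estimator $\hat c$, there is $c\in\mathcal C$ for which $\|\hat c-c\|_{L^2(\Omega)}\ge C^{-1}T^{-\tau/(2\tau+2n)}$ with probability at least $1/7$.
\end{prop}

\begin{proof}
We follow Assouad's method \cite{Tsyb09}.
Shrink $\Omega$ if necessary so that its side is less than $2\pi$.
Place a scaled copy $\psi_i$ of a fixed smooth bump, of height $\epsilon R^{-\tau}$, in each of the $\lambda$ subcubes, and extend it periodically.
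For a small constant $\epsilon$, all functions $c_s:=c_0+\sum_is_i\psi_i$, $s\in\{\pm1\}^\lambda$, lie in $\mathcal C$.

Let $s$ and $s'$ differ only in coordinate $i$, and let $y$ and $y+x$ be the responses of the two plants to the same inputs.
Subtracting the two inverse relations gives
\[
|x(t+1)|\le\tfrac14|x(t-n+1)|+C\epsilon|\bfx_t|+2|\psi_i(\xi_t(y))| .
\]
For small $\epsilon$, this implies $|x|^2\le16\sum_t\psi_i(\xi_t(y))^2$.
The input rule is common to both plants, so the Kullback--Leibler divergence between the two laws of the data is at most $C\,\bbE_s|x|^2$.
The bumps have disjoint supports, so these divergences sum over $i$ to at most $C\epsilon^2TR^{-2\tau}\le C\epsilon^2\lambda$.

By the inequalities of Pinsker and Jensen, the total variation distance averaged over $s$ and $i$ is at most $1/2$ for small $\epsilon$.
Under a uniform $s$, every estimator of $s$ therefore has at least $\lambda/4$ wrong coordinates in expectation.
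Consequently, for some $s$, it has at least $\lambda/8$ wrong coordinates with probability at least $1/7$.
Apply this to the $\hat s$ for which $c_{\hat s}$ is nearest to $\hat c$.
On that event, $2\|\hat c-c_s\|_{L^2(\Omega)}\ge\|c_{\hat s}-c_s\|_{L^2(\Omega)}\ge C^{-1}R^{-\tau}$.
\end{proof}

Noise-free data may be collected from many short experiments \cite{Jang26}.
With noise, the logarithmic length used above cannot be avoided in general.
Consider $n=1$ and, for $\omega\in\mathbb N$, the two plants
\begin{equation}\label{eq:pair}
y(t+1)=3y(t)+u(t)\pm\omega^{-\tau}\cos(\omega y(t)).
\end{equation}
Their inverse models are bounded in $\calH$ uniformly in $\omega$, and their $L^2(\Omega)$ distance is of order $\omega^{-\tau}$.
They satisfy items (ii) and (iii) with $J_t=[-3,\ 1]$, $\theta=1$, and $\kappa_0=1/\sqrt2$.

\begin{prop}\label{prop:short}
Let each experiment start at an independent unobserved $y(0)\sim\mathcal N(0,1)$, and let the measurement noise be i.i.d.\ $\mathcal N(0,\sigma^2)$.
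Any procedure with causally chosen inputs that finds the sign in \eqref{eq:pair} with probability at least $2/3$ for both plants needs $N\ge C^{-1}\exp(\omega^29^{-\ell}/C)$ experiments, where $C$ depends only on $\sigma$.
\end{prop}

\begin{proof}
Fix the inputs and measurements of one experiment.
Write the responses from $y(0)=x$ as $y^\pm(t)=3^tx+\phi_t^\pm(x)$.
Since $3^t$ is odd, induction on $t$ gives $\phi_t^\pm(x+\pi/\omega)=\phi_t^\mp(x)$.
Up to a common factor, which includes the input rule, the two likelihoods are
\[
\int Q(x,\phi^+(x))\,dx\quad\text{and}\quad\int Q(x-\pi/\omega,\phi^+(x))\,dx,
\]
where
\[
Q(x,\phi):=\exp\Bigl(-\frac{x^2}2-\frac1{2\sigma^2}\sum_{t=0}^\ell(\tilde y(t)-3^tx-\phi_t)^2\Bigr).
\]
For fixed $\phi$, this is a Gaussian function of $x$ with precision $V:=1+\sigma^{-2}\sum_{t=0}^\ell9^t\le C9^\ell$.
By Poisson summation, its sum over any translate of $(2\pi/\omega)\mathbb Z$ equals $\frac\omega{2\pi}\int Q(x,\phi)\,dx$ up to a relative error of at most
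\[
\epsilon:=2\sum_{i\ge1}e^{-i^2\omega^2/(2V)} .
\]

The function $\phi^+$ has period $2\pi/\omega$.
Folding both integrals onto one period shows that, if $\epsilon\le1/2$, their ratio is at most $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$.
This holds for all inputs and measurements, so the likelihood ratio of all $N$ experiments is at most $e^{3N\epsilon}$.
Success requires $e^{3N\epsilon}\ge2$, and hence $N\ge1/(5\epsilon)$.
The last inequality is trivial when $\epsilon>1/2$.
Finally, $\epsilon\le Ce^{-\omega^2/(2V)}$ if $\omega^2\ge V$, and the claim is trivial otherwise.
\end{proof}

In particular, if $\ell=o(\log T)$, one can choose $\omega=T^{o(1)}$ so that the two plants cannot be distinguished.
No polynomial rate is then possible.
Two Gaussian records do not help, since their average is a sufficient statistic.

\section{Inverse Learning-Based Control}\label{sec:control}

We finally use the learned model in the controller of \cite{Jang26},
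\begin{equation}\label{eq:ctrl}
u(t)=\hat c([y_{\mathrm r}(t+1);\tilde\zeta(t)]).
\end{equation}
Here $\tilde\zeta(t)$ is formed from online measurements with $|\tilde y(t)-y(t)|\le\bar\sigma$.
The online noise level $\bar\sigma\ge0$ may differ from that of the data.

Let $\mathsf{sh}(\zeta,y^+,u)$ be the augmented state that follows $\zeta$ when the input is $u$ and the next output is $y^+$.
The following definition adapts the backward reachable sets of \cite{Jang26} to tracking errors of size $\nu$, and allows references outside the dataset.

\begin{defn}\label{def:cert}
Given $h:\Omega\to\bbR$ and $\nu\ge0$, sets $\calA^0,\ldots,\calA^I\subset\bbR^{2n-1}$ form an \emph{$(h,\nu)$-certificate} if the following hold.
First, $|\zeta_n|\le\delta-\bar\sigma$ for all $\zeta\in\calA^0$.
Second, each $\zeta\in\calA^i$ has a reference $y_{\mathrm r}$ with $[y_{\mathrm r};\zeta]\in\Omega$ and
\[
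\mathsf{sh}\bigl(\zeta,y^+,h([y_{\mathrm r};\zeta])\bigr)\in\calA^{\max\{i-1,0\}}\qquad\text{whenever }|y^+-y_{\mathrm r}|\le\nu .
\]
\end{defn}

For $h=\hat c$, this property involves only known quantities.
Define $\nu_0:=(1+\sqrt nL_fL_c)\bar\sigma$, which accounts for the online noise alone.

\begin{thm}\label{thm:control}
Let Assumption~\ref{asm:plant} hold, and let $\hat c$ be continuous with $|\hat c-c|\le\bar\eta$ on $\Omega$.
\begin{enumerate}
\item[(a)] If $\calA^0,\ldots,\calA^I$ form a $(\hat c,\nu_0+L_f\bar\eta)$-certificate and $\tilde\zeta(0)\in\calA^i$, then \eqref{eq:ctrl} with the references of the certificate achieves $|y(t)|\le\delta$ for all $t\ge i$.
\item[(b)] Suppose that the sets form a $(c,\nu_0+\Delta)$-certificate whose references satisfy $[y_{\mathrm r}\pm\Delta;\zeta]\in\Omega$.
If $2L_f\bar\eta\le\Delta$, then the same sets form a $(\hat c,\nu_0+L_f\bar\eta)$-certificate.
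\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $|\tilde\zeta(t)-\zeta(t)|\le\sqrt n\bar\sigma$, we have $|u(t)-c([y_{\mathrm r};\zeta(t)])|\le\bar\eta+L_c\sqrt n\bar\sigma$.
Because $f(\zeta(t),c([y_{\mathrm r};\zeta(t)]))=y_{\mathrm r}$, it follows that $|\tilde y(t+1)-y_{\mathrm r}|\le\nu_0+L_f\bar\eta$.
By induction, $\tilde\zeta(t)\in\calA^{\max\{i-t,0\}}$.
Thus $|\tilde y(t)|\le\delta-\bar\sigma$, and hence $|y(t)|\le\delta$, for $t\ge i$.

(b) Take $\zeta\in\calA^i$ with its reference $y_{\mathrm r}$, and let $u:=c([y_{\mathrm r};\zeta])$.
The function $c([\,\cdot\,;\zeta])$ is monotone, and its difference quotients have modulus at least $1/L_f$.
Therefore $u$ lies between the two values $\hat c([y_{\mathrm r}\pm L_f\bar\eta;\zeta])$.
By continuity, there is $y_{\mathrm r}'$ with $|y_{\mathrm r}'-y_{\mathrm r}|\le L_f\bar\eta$ and $\hat c([y_{\mathrm r}';\zeta])=u$.
If $|y^+-y_{\mathrm r}'|\le\nu_0+L_f\bar\eta$, then $|y^+-y_{\mathrm r}|\le\nu_0+\Delta$.
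So $y_{\mathrm r}'$ is a valid reference for $\hat c$.
\end{proof}

With $\bar\eta=\sup_\Omega\eta$ from Theorem~\ref{thm:bound}, part (a) is a regulation guarantee computed from noisy data.
Under the hypotheses of Theorem~\ref{thm:rate} or~\ref{thm:one}, the requirement $2L_f\bar\eta\le\Delta$ of part (b) is met with
\[
T=O\bigl(\Delta^{-(2\tau+2n)/(\tau-n)}\bigr)
\]
samples as $\Delta\to0$.
The margin $\Delta$ may thus be arbitrarily small compared with the noise in the data.

\section{Conclusion}\label{sec:conclusion}

We have shown that, along hyperbolic trajectories and under the stated noise and coverage conditions, an inverse model can be learned from noisy closed-loop outputs at the $L^2$ rate of ordinary regression.
With a validation record, $O(\log T)$ convex steps suffice, and they produce an error bound from which output regulation can be certified.
The analysis does not cover process noise or nonhyperbolic modes such as integrators.
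For unbounded noise, the asymptotic rate is established only when the output gradient of the inverse model stays close to a known hyperbolic row.
We do not claim that the rate of the uniform bound is optimal.
An efficient counterpart of Theorem~\ref{thm:one} also remains to be found.

\end{document}
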